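\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Sharp Rate for Conformal Highest Conditional Density Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof that the conformal adjustment is negligible in the conformal highest conditional density sets (CHCDS) of Sampson and Chan. Their main theorem asserts a specific rate. That statement is false as printed, even when the true density is used, so it cannot be proved at full strength. We prove instead a finite sample bound that needs no additional assumption. The bound yields the asserted rate for every conditional density for which the theorem is true, including all those that are Lipschitz in the response. For H\"older densities it yields a slower rate that cannot be improved. The proof consists of a nearest-point argument, a comparison of level sets, and Chebyshev's inequality.
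\end{abstract}

\section{Background}

A highest density set collects the points at which a density exceeds a cutoff, the cutoff being chosen so that the set has probability $1-\alpha$. The effect of estimation error on the cutoff has been studied under derivative conditions \citep{SW} and under margin conditions, which control the probability that the density is near the cutoff \citep{LRW,LW}. \citet{Ohn} develops a minimax theory of conformal highest density sets, also under a margin condition. \citet{SC} proposed CHCDS, which shifts an estimated conditional cutoff by a conformal adjustment. Their main theorem (their Theorem~2) asserts that the cutoff is estimated as accurately as the density, and that the adjustment is of the same order up to a root-$n$ calibration term. It has no derivative or margin condition.

In this paper we give a simpler proof of that theorem wherever it is true, and we determine exactly where that is. Under the original assumptions, the error must be passed through the modulus of continuity of the density, and an explicit example shows that this is unavoidable. Section~\ref{sec:comparison} compares the argument with earlier ones and identifies the ideas taken from them.

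\section{Algorithm idea}

We first recall the method. Fix $0<\alpha<1$. A \emph{cutoff} of a probability density $g$ is a number $t$ such that
\begin{equation}\label{eq:cutoff}
\int_{\{g<t\}} g\le\alpha,\qquad \int_{\{g>t\}} g\le 1-\alpha .
\end{equation}
Thus $t$ is an $\alpha$ quantile of $g(Y)$ when $Y$ has density $g$, and a cutoff always exists. Sampson and Chan use a solution of $\int_{\{g\le t\}}g=\alpha$. Every such solution satisfies \eqref{eq:cutoff}.

Let $f(y\mid x)$ be the conditional density of the response $Y$ given the covariates $X=x$. A training fold of size $N$ produces a conditional density $\hat f(y\mid x)$. Let $c(x)$ and $\hat c(x)$ be measurably chosen cutoffs of $f(\cdot\mid x)$ and $\hat f(\cdot\mid x)$. The calibration pairs $(Y_i,X_i)$, $i=1,\dots,n$, and the test pair $(Y_{n+1},X_{n+1})$ have scores
\[
V_i=\hat f(Y_i\mid X_i)-\hat c(X_i).
\]
Put $k=\lfloor\alpha(n+1)\rfloor$. The conformal adjustment $\hat q$ is the $k$th smallest of $V_1,\dots,V_n$, with $\hat q=-\infty$ if $k=0$. The prediction set is
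\[
\hat C(x)=\{y:\hat f(y\mid x)>\hat c(x)+\hat q\}.
\]

\section{Theoretical Properties}

We state the results here and prove them in the Supplementary Material. The first is the usual conformal guarantee \citep{VGS}, included for completeness.

\begin{theorem}\label{thm:coverage}
Let the training, calibration and test pairs be exchangeable. If $V_1,\dots,V_{n+1}$ are almost surely distinct, then
\[
1-\alpha\le\pr\{Y_{n+1}\in\hat C(X_{n+1})\}\le1-\alpha+(n+1)^{-1}.
\]
The lower bound also holds with ties if $>$ is replaced by $\ge$ in the definition of $\hat C$.
\end{theorem}

Some provision for ties is needed: if all the scores coincide, the strict inequality gives coverage zero.

From now on the pairs are independent and identically distributed. Write $\eps$ for the supremum of $|\hat f(y\mid x)-f(y\mid x)|$ over the sample space. The assumptions of \citet{SC} are as follows.

\begin{assumption}\label{A1}
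The pair $(Y,X)$ takes values in $[a,b]\times\mathcal X$, with $-\infty<a<b<\infty$ and $\mathcal X\subset\mathbb R^d$ compact.
\end{assumption}
\begin{assumption}\label{A2}
On this set, $f(y\mid x)$ is positive and jointly continuous.
\end{assumption}
\begin{assumption}\label{A3}
There are a constant $K$ and positive numbers $b_N\to0$ with $\pr(\eps\le Kb_N)\to1$. The estimated conditional distribution function converges uniformly at the same rate.
\end{assumption}
\begin{assumption}\label{A4}
The oracle score $W=f(Y\mid X)-c(X)$ has a quantile function that is continuous at $\alpha$.
\end{assumption}

We shall not use the second sentence of Assumption~\ref{A3}, and we shall see that Assumption~\ref{A4} follows from Assumptions~\ref{A1} and~\ref{A2}. Their Theorem~2 asserts that, for some constant $C$ and as $N,n\to\infty$,
\begin{equation}\label{eq:claim}
\pr\Big\{\sup_x|\hat c(x)-c(x)|\le Cb_N\Big\}\to1,
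\qquad \hat q=O_p(b_N+n^{-1/2}).
\end{equation}

Both parts are governed by one quantity. Let $P_x$ be the law of $Y$ given $X=x$, and let $\beta=\min(\alpha,1-\alpha)$. For $0<\delta<\beta$, define $\rho(\delta)$ as the smallest $r\ge0$ such that, for all $x$,
\begin{equation}\label{eq:rho}
\begin{aligned}
P_x\{f(Y\mid x)\le c(x)+r\}&\ge\alpha+\delta,\\
P_x\{f(Y\mid x)\ge c(x)-r\}&\ge1-\alpha+\delta .
\end{aligned}
\end{equation}
A smallest $r$ exists because $f$ is bounded and both probabilities are nondecreasing and right-continuous in $r$. Finally, let $m=\min f>0$ and
\[
\omega(h)=\sup\{|f(y\mid x)-f(y'\mid x)|:\ x\in\mathcal X,\ y,y'\in[a,b],\ |y-y'|\le h\}.
\]
By uniform continuity, $\omega(h)\to0$ as $h\to0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let $0<\delta<\beta$. Then $\rho(\delta)\le\omega(\delta/m)$. Whenever $(b-a)\eps<\delta$,
\begin{equation}\label{eq:c}
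\sup_x|\hat c(x)-c(x)|\le\eps+\rho(\delta)
\end{equation}
and, outside an event of probability at most $2/(n\delta^2)$,
\begin{equation}\label{eq:q}
|\hat q|\le2\eps+2\rho(\delta).
\end{equation}
If Assumption~\ref{A3} also holds, then for some constant $C$ we have $\sup_x|\hat c(x)-c(x)|\le C\{b_N+\omega(b_N)\}$ with probability tending to one, and
\[
\hat q=O_p\{b_N+\omega(b_N+n^{-1/2})\}.
\]
\end{theorem}

The adjustment is therefore always negligible under the original assumptions. If $f$ is Lipschitz in $y$, uniformly in $x$, then $\omega(h)=O(h)$ and we obtain \eqref{eq:claim}. The next result shows that Theorem~\ref{thm:main} covers every density for which the original theorem is true.

\begin{theorem}\label{thm:iff}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Then \eqref{eq:claim} holds for all estimators and rates satisfying Assumption~\ref{A3} if and only if $\rho(\delta)=O(\delta)$ as $\delta\to0$.
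\end{theorem}

For intuition, note that estimation and calibration both perturb probabilities, by about $b_N$ and $n^{-1/2}$ respectively. The cutoff and the adjustment are heights. The function $\rho$ converts a probability into a height, and the conversion is unfavourable when the density crosses its cutoff very steeply.

\section{A Counterexample}\label{sec:example}

In this section we show that both parts of \eqref{eq:claim} can fail under Assumptions~\ref{A1}--\ref{A4}, for every $\alpha$. Fix $0<\zeta<1$ and let
\[
f(y)=2+\operatorname{sgn}(y)|y|^\zeta .
\]
Since $1<f<3$ on $(-1,1)$, there are $-1<a<0<b<1$ with $\int_a^0f=\alpha$ and $\int_0^bf=1-\alpha$. Let $Y$ have density $f$ on $[a,b]$, and let $X$ be uniform on $[0,1]$ and independent of $Y$. As $f$ is strictly increasing, $c=f(0)=2$. The oracle score $W=\operatorname{sgn}(Y)|Y|^\zeta$ has a continuous quantile function. Thus Assumptions~\ref{A1}, \ref{A2} and~\ref{A4} hold.

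\medskip\noindent\emph{The adjustment.}
Take $\hat f=f$, $N=n$ and $b_N=N^{-1/2}$, so that Assumption~\ref{A3} holds. Then $|\hat q|=|Y_{(k)}|^\zeta$, where $Y_{(k)}$ is the $k$th smallest calibration response. The event $Y_{(k)}\le tn^{-1/2}$ says that a binomial count with success probability $\alpha+2tn^{-1/2}+o(n^{-1/2})$ is at least $k$. By the central limit theorem, $n^{1/2}Y_{(k)}$ therefore converges in law to $\mathcal N\{0,\alpha(1-\alpha)/4\}$. Hence
\[
n^{1/2}|\hat q|=n^{(1-\zeta)/2}\,|n^{1/2}Y_{(k)}|^\zeta\to\infty
\quad\text{in probability},
\]
contrary to the second part of \eqref{eq:claim}.

\medskip\noindent\emph{The cutoff.}
For any $b_N\to0$ with $0<b_N\le1$, take $\hat f(y)=f(y)+b_N\{y-(a+b)/2\}$ on $[a,b]$. This is a strictly increasing density, bounded by $4$, and it satisfies both parts of Assumption~\ref{A3}. It gives $[a,0]$ the mass $\alpha-|ab|b_N/2$, so its $\alpha$ quantile $\hat y$ is at least $|ab|b_N/8$. Therefore
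\[
\hat c-c=\hat f(\hat y)-2\ge(|ab|b_N/8)^\zeta-b_N,
\]
contrary to the first part of \eqref{eq:claim}. Moreover, $\hat q=\hat f(Y_{(k)})-\hat f(\hat y)\le-\hat y^\zeta$ whenever $Y_{(k)}\le0$, an event whose probability tends to $1/2$.

\medskip
Here $\omega(h)\le2h^\zeta$, so Theorem~\ref{thm:main} gives the rates $b_N^\zeta$ for the cutoff and $b_N^\zeta+n^{-\zeta/2}$ for the adjustment. The two estimators above show that none of these terms can be improved.

\section{Discussion}

The original rate does hold without extra smoothness if the adjustment is measured by the probability it moves. Let Assumptions~\ref{A1} and~\ref{A3} hold, and suppose that, given the training fold, the score has a continuous distribution function $G$. Given the data, a new pair is covered by exactly one of the adjusted and unadjusted sets with probability $|G(\hat q)-G(0)|$. By \eqref{eq:cutoff}, $|G(0)-\alpha|\le(b-a)\eps$. Also, $G(\hat q)$ is the $k$th smallest of $n$ independent uniform variables, and so equals $\alpha+O_p(n^{-1/2})$. Thus $|G(\hat q)-G(0)|=O_p(b_N+n^{-1/2})$.

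The practical conclusion of Sampson and Chan, that a good density estimate needs little adjustment, is therefore sound. We have not considered their supplementary theorem on parametric models with unbounded support.

\newpage
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

This supplement contains one lemma, the proofs of the three theorems, and a comparison with earlier work. The main proof consists of Lemma~\ref{lem} and Section~\ref{sec:mainproof}. When $x$ is fixed, we drop it from $f$, $\hat f$, $c$ and $\hat c$. Level sets of $f$ are subsets of $[a,b]$.

\section{Proofs}

\begin{lemma}\label{lem}
Under Assumptions~\ref{A1} and~\ref{A2}, $\rho(\delta)\le\omega(\delta/m)$ for $0<\delta<\beta$.
\end{lemma}

\begin{proof}
Fix $x$ and put $h=\delta/m$. The set $A=\{f\le c\}$ is closed, and $P_x(A)\ge\alpha$ by \eqref{eq:cutoff}. The set $A'=\{f\le c+\omega(h)\}$ contains every point of $[a,b]$ within distance $h$ of $A$. If $A'=[a,b]$, then $P_x(A')=1$. Otherwise, take $y\in[a,b]\setminus A'$ and a point $z\in A$ nearest to $y$. Then $|y-z|>h$, and the open interval of length $h$ running from $z$ towards $y$ lies in $A'\setminus A$. Its probability is at least $mh=\delta$. In both cases $P_x(A')\ge\alpha+\delta$.

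The same argument with $A=\{f\ge c\}$ and $A'=\{f\ge c-\omega(h)\}$ gives the second inequality in \eqref{eq:rho}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coverage}}

\begin{proof}
Let $R_j$ be the number of $i\le n+1$ with $V_i\le V_j$. Then $V_{n+1}<\hat q$ if and only if $R_{n+1}\le k$. At most $k$ indices have $R_j\le k$, and exactly $k$ do when there are no ties. The scores are exchangeable, so $\pr(V_{n+1}<\hat q)\le k/(n+1)\le\alpha$. Without ties, $\pr(V_{n+1}>\hat q)=1-k/(n+1)$, which lies between the stated bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
The first assertion is Lemma~\ref{lem}. Put $r=\rho(\delta)$.

\emph{The cutoff.} Fix $x$ and suppose that $(b-a)\eps<\delta$. By \eqref{eq:rho}, the integral of $\hat f$ over $\{f\le c+r\}$ is at least $\alpha+\delta-(b-a)\eps>\alpha$. By \eqref{eq:cutoff}, this set is not contained in $\{\hat f<\hat c\}$. At one of its points, therefore,
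\[
\hat c\le\hat f(y)\le f(y)+\eps\le c+r+\eps .
\]
Likewise, the integral of $\hat f$ over $\{f\ge c-r\}$ exceeds $1-\alpha$, so that set has a point with $\hat c\ge\hat f(y)\ge c-r-\eps$. This proves \eqref{eq:c}.

\emph{The adjustment.} We may assume $n\delta>2$, since otherwise $2/(n\delta^2)>1$. Then $1\le k\le n$. Let $W_i=f(Y_i\mid X_i)-c(X_i)$ for $i\le n$. When \eqref{eq:c} holds, $|V_i-W_i|\le2\eps+r$ for all $i$, and hence $|\hat q-W_{(k)}|\le2\eps+r$. It remains to bound $\pr(|W_{(k)}|>r)$. Averaging \eqref{eq:rho} over $X$ gives
\begin{equation}\label{eq:W}
\pr(W\le r)\ge\alpha+\delta,\qquad \pr(W<-r)\le\alpha-\delta .
\end{equation}
If $W_{(k)}>r$, fewer than $k$ of the $W_i$ are at most $r$. If $W_{(k)}<-r$, at least $k$ of them are below $-r$. Since $|k-\alpha n|<1$, in each case a binomial count misses its mean by more than $n\delta-1>n\delta/2$. Its variance is at most $n/4$, so by Chebyshev's inequality each case has probability at most $1/(n\delta^2)$. This proves \eqref{eq:q}.

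\emph{The rates.} Take $\delta=Lb_N$ in \eqref{eq:c} and $\delta=L(b_N+n^{-1/2})$ in \eqref{eq:q}, where $L>(b-a)K$ is an arbitrarily large constant. The two bounds then fail with probability at most $o(1)$ and $2/L^2+o(1)$ respectively. Finally, $\rho(Lh)\le\omega(Lh/m)\le\lceil L/m\rceil\,\omega(h)$ by Lemma~\ref{lem} and the triangle inequality.
\end{proof}

By \eqref{eq:W}, every $u$ quantile of $W$ with $|u-\alpha|<\delta$ lies in $[-\rho(\delta),\rho(\delta)]$. Since $\rho(\delta)\to0$, Assumption~\ref{A4} is indeed automatic.

\subsection{Proof of Theorem~\ref{thm:iff}}

\begin{proof}
If $\rho(\delta)=O(\delta)$, the two choices of $\delta$ just made give \eqref{eq:claim}.

Otherwise, choose $b_N\to0$ with $0<b_N\le\beta/2$ and $\rho(b_N)>Nb_N$. Fix $N$, and put $\delta=b_N$ and $r=Nb_N$. One of the inequalities in \eqref{eq:rho} fails at some $x_0$. At this $x_0$, set
\[
(S,p)=(\{f>c+r\},\,1-\alpha)\quad\text{or}\quad(S,p)=(\{f<c-r\},\,\alpha),
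\]
according as the first or the second fails. Then $P_{x_0}(S)>p-\delta\ge\beta/2$. With $M=\max f$ over the sample space, the uniform density $g$ on $S$ is therefore at most $2M/\beta$. For all $x$, define
\[
\hat f(y\mid x)=(1-\eta)f(y\mid x)+\eta g(y),\qquad \eta=\delta/(1-p).
\]
Then $\eps\le Kb_N$ with $K=2M/\beta^2$. Since $\hat f$ is supported on $[a,b]$, both parts of Assumption~\ref{A3} hold.

At $x_0$, the integral of $\hat f$ outside $S$ is less than $(1-\eta)(1-p+\delta)<1-p$, so its integral over $S$ exceeds $p$. By \eqref{eq:cutoff}, $S$ contains a point with $\hat f\le\hat c$ in the first case, and a point with $\hat f\ge\hat c$ in the second. In both cases
\[
|\hat c(x_0)-c(x_0)|\ge r-\eps\ge(N-K)b_N ,
\]
so the first part of \eqref{eq:claim} fails.
\end{proof}

\subsection{Comparison of Theoretical Results}\label{sec:comparison}

The argument of \citet{SC}, the only one we know for their theorem, proves that $c$ is continuous by Scheff\'e's theorem, inverts the conditional distribution function, compares two empirical laws in Wasserstein distance, and invokes a limit theorem for quantiles. None of these is needed here. Two of its steps account for the discrepancy with Section~\ref{sec:example}. It treats $c(x)$ as an $\alpha$ quantile of $Y$, whereas $c(x)$ is an $\alpha$ quantile of $f(Y\mid x)$. It also draws the rate $n^{-1/2}$ from Lemma~21.2 of \citet{vdV}, which gives convergence without a rate. We keep their idea of comparing the scores with oracle scores, which \citet{SesiaCandes} also use for conformalized quantile regression.

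The comparison of level sets behind \eqref{eq:c} is not new. It appears in \citet{LW} and in Step~1 of the proof of Theorem~1 of \citet{SW}, and these are the closest earlier arguments. Both need a lower bound on the probability near the cutoff. Samworth and Wand derive it from the inverse function theorem, for a density with finitely many smooth crossings of nonzero slope. Lei and Wasserman assume it, as do \citet[Theorem~7]{LRW}, who point out that it excludes overly steep densities. Lemma~\ref{lem} obtains the bound from the modulus of continuity alone, so flat pieces and infinitely many crossings need no separate treatment. Theorem~\ref{thm:iff} shows that a linear bound of this kind is also necessary for \eqref{eq:claim}.

Lemma~\ref{lem} is a variant of the classical fact that monotone rearrangement does not increase the modulus of continuity; see \citet{GR} for inequalities of this type. The first half of Section~\ref{sec:example} is an instance of the known nonstandard behaviour of sample quantiles where the distribution function lacks a positive derivative \citep{Knight}.

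\end{document}
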